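\documentclass[11pt,a4paper]{report}
\usepackage[left=2.4cm,right=2.4cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{defn}{Definition}[chapter]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[defn]{Remark}
\numberwithin{equation}{chapter}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gb}{\overline{\Gamma}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{\bfseries A Balancing Law for\\ Multipartite Quantum Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

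The entropy vectors of finite-dimensional $n$-partite quantum states form, up to closure, a convex cone. No description of this cone is known for $n\ge4$. For the Shannon entropy, Chan's theorem on balanced inequalities gives linear relations that hold for the coefficients of all essential inequalities, known or not, with $n$ explicit exceptions. Majenz showed that this theorem does not carry over literally to the von Neumann entropy. We prove a quantum counterpart, in which the GHZ state takes the place of private randomness.

For every $n\ge2$, the same constant can be subtracted from all entropies of a point of the closed cone without leaving it, as long as subadditivity and the Araki--Lieb inequality remain satisfied. Dually, every essential linear inequality for the von Neumann entropy has coefficient sum zero, with exactly $\binom{n+1}{2}$ exceptions. It follows that the closed cone is determined by a single facet, and that on every extremal ray other than the GHZ ray two parties are uncorrelated, the purifier being counted as a party.

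The proof takes exponentially many copies of a suitably prepared state and projects every party onto its symmetric subspace. By a separate argument we show that all essential instances of strong subadditivity and weak monotonicity define facets of the quantum entropy cone, which answers a question of Majenz.

\chapter{Introduction}

\section{Motivation}

Which linear inequalities hold between the entropies of the parts of a quantum system? Up to three parties, all of them follow from strong subadditivity and weak monotonicity \cite{LR,Pip}. For more parties there are further inequalities under exact constraints \cite{LW,CLW}, but recent accounts list the unconstrained problem as open \cite{Fan,RRBLT}. Classical inequalities are no safe guide, since even balanced ones can be violated by quantum states \cite{Fan,Sun}.

One can nevertheless ask for laws that all inequalities must obey. The model is Chan's theorem \cite{Chan}. Apart from the $n$ inequalities $H(X_i|X_{[n]\setminus i})\ge0$, every essential inequality for the Shannon entropy is insensitive to private randomness. In the form given by Mat\'u\v s and Csirmaz \cite{MC}, private randomness can always be subtracted from a point of the closed classical entropy cone. He, Hubeny and Rangamani \cite{HHR} proved a law of the same kind for holographic states: there, every essential inequality other than subadditivity is insensitive to Bell pairs.

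Majenz \cite{Maj} investigated whether the full quantum entropy cone has such a law. He showed that Chan's theorem is a direct sum decomposition of the dual cone, and that the dual of the quantum cone has no such decomposition. His obstruction comes from the symmetry between the $n$ parties and the purifier, which the notion of private randomness does not respect. This suggests looking for a state that does respect it. A candidate appears in another part of his thesis: the ray of the GHZ state is the exceptional case in his analysis of extremal rays. We show that this is the right candidate.

\section{Goals and Results}

Our goal is to prove structural statements about the closed quantum entropy cone $\Gb$ that hold for all $n\ge2$. The purifier is counted as party $n+1$. Let $g$ be the entropy vector of the GHZ state on all $n+1$ parties, so that every non-trivial entropy of $g$ equals one.

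\paragraph{Global perspective.}
\begin{itemize}
\item Theorem \ref{thm:main} is the main result. If $v\in\Gb$, then $v-tg\in\Gb$ if and only if $t$ is at most the smallest mutual information between two parties.
\item Theorem \ref{thm:dual} and Corollary \ref{cor:essential} give the dual form. Every essential inequality $\sum_{\emptyset\ne I\subset[n]}f_IS(\rho_I)\ge0$ satisfies
\[
\sum_{\emptyset\ne I\subset[n]}f_I=0,
\]
unless it says that the mutual information between two parties is nonnegative. Moreover, a linear inequality is valid as soon as it holds for the GHZ state and for all states in which some two parties are in a product state.
\item Theorem \ref{thm:facets} shows that every inequality in Pippenger's irredundant list \cite{Pip} of instances of strong subadditivity and weak monotonicity defines a facet of $\Gb$. This answers the first open question of \cite{Maj}.
\item Proposition \ref{prop:small} shows that Bell pairs, or GHZ states on at most $\lceil (n+1)/2\rceil$ parties, can be subtracted in the same way only if there are no inequalities beyond Pippenger's list.
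\end{itemize}

\paragraph{Local perspective.}
\begin{itemize}
\item Corollary \ref{cor:rays} shows that on every extremal ray other than $\R_{\ge0}g$ some pair of parties has mutual information zero. Unlike the results in \cite[Chapter 5]{Maj}, it does not require the ray to be an edge or to contain the entropy vector of a state.
\end{itemize}

\paragraph{Structural perspective.}
\begin{itemize}
\item Theorem \ref{thm:step} provides the underlying operation on $\Gb$. It applies to every point whose non-trivial entropies are positive. For small $t$, it lowers the entropy of a subsystem by $t$ times the number of its uncorrelated components, provided that the complement has only one component.
\item Corollary \ref{cor:dilworth} deduces that $\Gb$ is preserved by Dilworth truncation for as long as the Araki--Lieb inequalities stay strict.
\end{itemize}

We do not decide whether inequalities beyond Pippenger's list exist. The results say what form they can take.

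\section{Overview}

Chapter \ref{ch:back} fixes the notation and recalls the notion of balance. Chapter \ref{ch:sym} constructs the symmetrized states and computes their entropies. Chapter \ref{ch:geo} draws the consequences for the cone and its dual, and Chapter \ref{ch:sum} lists open questions.

\section{Conventions}
\begin{itemize}
\item Throughout, $n\ge2$, $N=n+1$ and $[N]=\{1,\dots,N\}$. Complements $I^c$ are taken in $[N]$. We omit the braces around singletons.
\item Hilbert spaces are finite-dimensional, and logarithms are to base two.
\item For a vector $\psi\in\cH_1\otimes\dots\otimes\cH_N$, normalized or not, $\psi_I=\tr_{I^c}\ket\psi\bra\psi$.
\item The blocks of a partition are nonempty. A \emph{cut} is a partition $\{I,I^c\}$ of $[N]$ into two blocks. It \emph{splits} a set $T$ if both blocks meet $T$.
\end{itemize}

\chapter{Information Theoretical Background}\label{ch:back}

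\section{The Quantum Entropy Cone}

By purification, the entropies of $n$-partite states are those of $N$-partite pure states. The \emph{entropy vector} $s(\psi)$ of a unit vector $\psi$ has entries $S(\psi_I)=S(\psi_{I^c})$. It lies in the real vector space with one coordinate for each of the $2^n-1$ cuts. For any vector $v$ in this space we write $v_I=v_{I^c}$ for its coordinates and set $v_\emptyset=v_{[N]}=0$.

Let $\Gamma_n$ be the set of all entropy vectors. Its closure $\Gb$ is a convex cone \cite{Pip}, and it is invariant under permutations of all $N$ parties \cite[Section 4.1]{Maj}. The dual cone $\Gamma_n^*$ consists of the valid linear inequalities. We write a functional as $f(v)=\sum f_Iv_I$ with one term for each cut, or equivalently for each nonempty $I\subset[n]$. An inequality is \emph{essential} if it spans an extremal ray of $\Gamma_n^*$. A \emph{facet} is a face of codimension one.

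For $A,B\subset[N]$ define
\[
\Delta[A,B](v)=v_A+v_B-v_{A\cup B}-v_{A\cap B}.
\]
Strong subadditivity and weak monotonicity together say that all these functionals are nonnegative on $\Gb$. They define the \emph{von Neumann cone} $\Xi_n\supset\Gb$. Written with the purifier, Pippenger's list of the extremal rays of $\Xi_n^*$ consists of the functionals
\[
\Delta_{ij|K}=\Delta[K\cup i,K\cup j],\qquad i\ne j\in[N],\quad K\subset[N]\setminus\{i,j\}.
\]
Here $\Delta_{ij|K}=\Delta_{ij|K'}$ for $K'=(K\cup\{i,j\})^c$. We abbreviate $\Delta_{ij}=\Delta_{ij|\emptyset}$. The inequality $\Delta_{ij}\ge0$ is subadditivity if $i,j\le n$, and an Araki--Lieb inequality if $j=N$.

For disjoint $A$ and $B$, the functional $\Delta[A,B]$ is the mutual information. On $\Xi_n$ it is monotone:
\begin{equation}\label{eq:mono}
\Delta[A',B'](v)\le\Delta[A,B](v)\qquad\text{for }A'\subset A,\ B'\subset B.
\end{equation}

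We use the following standard facts. The relative entropy $D(\rho\|\omega)$ is nonnegative, does not increase under measurements, and is at most $\log c$ if $\rho\le c\,\omega$. For states in dimension $d$, the Fannes--Audenaert inequality \cite{Aud} implies
\begin{equation}\label{eq:fannes}
|S(\rho)-S(\omega)|\le\|\rho-\omega\|_1\log d+1.
\end{equation}

\section{Balanced Information Inequalities}

For $T\subset[N]$ with $|T|\ge2$, let $g^T$ be the entropy vector of the state $(\ket{0\dots0}+\ket{1\dots1})/\sqrt2$ on the parties in $T$, all others being trivial. Thus $g^T_I=1$ if the cut $\{I,I^c\}$ splits $T$, and $g^T_I=0$ otherwise. For $|T|=2$ the state is a Bell pair. We put $g=g^{[N]}$. Since $N\ge3$,
\begin{equation}\label{eq:g}
\Delta_{ij}(g)=1\quad\text{for all }i\ne j,\qquad\qquad f(g)=\sum_{\emptyset\ne I\subset[n]}f_I .
\end{equation}

A private random bit of party $i$ is purified by a Bell pair with party $N$. A functional is \emph{balanced} in the sense of Chan \cite{Chan} if it vanishes on $g^{\{i,N\}}$ for all $i\le n$. It is \emph{superbalanced} \cite{HHR} if it vanishes on all Bell pairs. Majenz proved that $\Gamma_n^*$ is in general not the direct sum of its balanced part and another cone \cite[Section 4.2]{Maj}. The condition that will replace balance is $f(g)=0$.

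\section{Connected Subsystems}

\begin{defn}[Connected Set]
Let $v\in\Xi_n$. A nonempty set $B\subset[N]$ is \emph{connected} for $v$ if $\Delta[C,B\setminus C](v)>0$ for all $\emptyset\ne C\subsetneq B$.
\end{defn}

Singletons are connected. The set $[N]$ is connected if and only if $v_I>0$ for every cut. If $B$ is connected, subadditivity gives
\begin{equation}\label{eq:gap}
\sum_{C\in P}v_C-v_B>0\quad\text{for every partition $P$ of $B$ with at least two blocks.}
\end{equation}
Call a partition $P$ of a set $I$ \emph{additive} if $\sum_{C\in P}v_C=v_I$.

\begin{lem}\label{lem:comp}
Let $v\in\Xi_n$. Every nonempty $I\subset[N]$ has a unique additive partition into connected sets, and this partition refines every additive partition of $I$.
\end{lem}

\begin{proof}
For existence, start from $\{I\}$ and keep dividing a disconnected block into two parts with mutual information zero. Now let $C$ be a block of any additive partition of $I$. Then $\Delta[C,I\setminus C](v)=0$ by subadditivity. By \eqref{eq:mono}, a connected subset of $I$ is either contained in $C$ or disjoint from it. This proves the refinement property, and hence uniqueness.
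\end{proof}

We call the blocks of this partition the \emph{components} of $I$ and write $c_v(I)$ for their number.

\chapter{Entropy Vectors and Indistinguishable Copies}\label{ch:sym}

Suppose the parties share $m$ copies of a state. If two parties are sufficiently correlated, they can determine which of their systems belong to the same copy, even after one of them has shuffled its systems. This is the principle behind database alignment \cite{CMK} and position-based decoding \cite{AJW}. The order of the copies then behaves like $\log m!$ bits that are common to all parties. We remove these bits as in Gibbs' correction, by making the copies indistinguishable: every party is projected onto its symmetric subspace.

For quantum states this is a postselection. In our construction it succeeds with probability about $(m!)^{-n}$, so that small atypical parts of the state could dominate the result. The usual remedy would be to make all marginals typical at once, but this is impossible in general, as Collins has shown \cite{Col}. We instead enforce each condition that we need on its own share of the copies. This allows only a small step. The size of the step will depend on the entropy vector alone, which is enough for a continuity argument in Chapter \ref{ch:geo}.

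\section{Rigid States}

\begin{defn}[Rigid State]
Let $\phi$ be a unit vector on $N$ parties, let $B\subset[N]$, and let $T_B$ be the projector onto the support of $\phi_B$. We call $\phi$ \emph{$\delta$-rigid on $B$} if
\begin{equation}\label{eq:rigid}
\tr\Big[T_B\bigotimes_{C\in P}\phi_C\Big]\le\delta
\end{equation}
for every partition $P$ of $B$ with at least two blocks.
\end{defn}

Thus the test $T_B$ always accepts systems from one copy of $\phi$, and rarely accepts systems drawn from several copies. For singletons the condition is empty.

\begin{lem}\label{lem:prep}
Let $\psi\in\bigotimes_i\cH_i$ be a unit vector and $\mu>0$. Let $\cR$ be a set of $L\ge1$ pairs $(B,P)$, where $P$ is a partition of $B\subset[N]$ and
\[
\sum_{C\in P}S(\psi_C)-S(\psi_B)>\mu .
\]
Then for all large $k$ there are unit vectors $\phi^{(k)}\in\bigotimes_i\cH_i^{\otimes kL}$ that satisfy \eqref{eq:rigid} with $\delta=2^{-k\mu}$ for all $(B,P)\in\cR$, and
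\[
\lim_{k\to\infty}\frac{s(\phi^{(k)})}{kL}=s(\psi).
\]
\end{lem}

\begin{proof}
We first treat one pair $(B,P)$. Write $S_C=S(\psi_C)$ and choose $\epsilon>0$ with
$(|P|+1)\epsilon<\sum_{C\in P}S_C-S_B-\mu$.
For $C\in P$, let $\Pi_C$ be the spectral projector of $\psi_C^{\otimes k}$ for the eigenvalues that are at most $2^{-k(S_C-\epsilon)}$. Put
\[
\chi=\Big(\prod_{C\in P}\Pi_C\Big)\psi^{\otimes k}.
\]
By the law of large numbers, $\|\chi-\psi^{\otimes k}\|\to0$. The projectors act on disjoint systems, and a projector on the complement of $C$ can only decrease the marginal on $C$. Hence
\[
\chi_C\le\Pi_C\psi_C^{\otimes k}\Pi_C\le2^{-k(S_C-\epsilon)}.
\]

Let $E$ project onto eigenvectors of $\chi_B$ for its $\lfloor2^{k(S_B+\epsilon)}\rfloor$ largest eigenvalues, or onto the whole space if its dimension is smaller. The typical subspace of $\psi_B^{\otimes k}$ has at most this dimension, and its weight in $\chi_B$ tends to one. So the weight of $E$ tends to one as well. The unit vector $\xi=E\chi/\|E\chi\|$ therefore satisfies $\|\xi-\psi^{\otimes k}\|\to0$, and \eqref{eq:fannes} gives $s(\xi)/k\to s(\psi)$.

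Since $E$ commutes with $\chi_B$, we have $\xi_B\le2\chi_B$ for large $k$, and thus $\xi_C\le2\chi_C$ for $C\in P$. The left side of \eqref{eq:rigid} for $\xi$ is then at most
\[
\operatorname{rank}(\xi_B)\prod_{C\in P}\|\xi_C\|_\infty
\le2^{|P|}\,2^{k(S_B+\epsilon)}\prod_{C\in P}2^{-k(S_C-\epsilon)}\le2^{-k\mu}
\]
for large $k$.

Now let $\phi^{(k)}$ be the tensor product of the $L$ vectors $\xi$ obtained for the pairs in $\cR$. Entropies are additive. The left side of \eqref{eq:rigid} is multiplicative under tensor products and never exceeds one. For each pair it is therefore bounded by the factor prepared for that pair.
\end{proof}

\section{Symmetrization}

In this section and in Proposition \ref{prop:finite}, we fix an integer $m\ge2$ and a unit vector $\phi$ such that
\begin{equation}\label{eq:standing}
\phi\text{ is $\delta$-rigid on }[N],\qquad\delta\le m^{-12N^3}.
\end{equation}
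We call the $m$ tensor factors of $\phi^{\otimes m}$ \emph{slots}, and we write $\langle X\rangle=\bra{\phi^{\otimes m}}X\ket{\phi^{\otimes m}}$. The operator $T_B^{(s)}$ is $T_B$ acting in slot $s$. It fixes $\phi^{\otimes m}$.

For $A\subset[N]$ and $\pi\in S_m$, let $\pi_A$ be the unitary that moves the systems of the parties in $A$ from slot $s$ to slot $\pi(s)$, for all $s$. Then
\[
Q_A=\frac1{m!}\sum_{\pi\in S_m}\pi_A
\]
is an orthogonal projector. For a family $\mathcal A$ of disjoint sets put $Q_{\mathcal A}=\prod_{A\in\mathcal A}Q_A$. For a partition $\cP$ of $[N]$ define
\[
\Psi^{\cP}=(m!)^{(|\cP|-1)/2}\,Q_{\cP}\,\phi^{\otimes m}.
\]
We are interested in the partition into singletons. The coarser ones serve to compute its entropies.

Any one factor of $Q_\cP$ can be left out. Indeed, let $B\in\cP$ and write $\cP\setminus B$ for the family of the other blocks. We have $\pi_B\phi^{\otimes m}=\pi_{B^c}^{-1}\phi^{\otimes m}$, and $Q_{\cP\setminus B}$ commutes with $\pi_B$ and absorbs $\pi_{B^c}^{-1}$. Hence
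\begin{equation}\label{eq:omit}
\Psi^{\cP}=(m!)^{(|\cP|-1)/2}\,Q_{\cP\setminus B}\,\phi^{\otimes m}.
\end{equation}

Let $C_0,\dots,C_p$ be a partition of a set $B$. A \emph{shuffle} is a tuple $\sigma=(\sigma^0,\dots,\sigma^p)$ of elements of $S_m$ with $\sigma^0=\mathrm{id}$. It acts by the unitary $\prod_j\sigma^j_{C_j}$, which we also denote by $\sigma$. Let $M(\sigma)$ be the set of slots moved by at least one $\sigma^j$. A non-trivial shuffle has $|M(\sigma)|\ge2$. The number of shuffles with $|M(\sigma)|=b$ is at most
\begin{equation}\label{eq:count}
\binom mb(b!)^p\le m^{Nb}.
\end{equation}

\begin{lem}\label{lem:test}
Let $\phi$ be $\delta$-rigid on $B$, and let $\sigma$ be a shuffle of a partition of $B$ with $|M(\sigma)|=b\ge2$. Then the projector
\[
X_\sigma=\sigma^\dagger\Big(\prod_{s\in M(\sigma)\setminus1}T_B^{(s)}\Big)\sigma
\]
acts only on the parties in $B$ and the slots in $M(\sigma)$, and $\langle X_\sigma\rangle\le m^{-6Nb}$.
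\end{lem}

\begin{proof}
The projectors $X_s=\sigma^\dagger T_B^{(s)}\sigma$ commute. The projector $X_s$ applies the test $T_B$ to the systems obtained by taking $C_j$ from slot $(\sigma^j)^{-1}(s)$. For $s\in M(\sigma)$, the set
\[
R_s=\{(\sigma^j)^{-1}(s):0\le j\le p\}
\]
is contained in $M(\sigma)$, which proves the first claim. It has at least two elements, because $\sigma^0$ fixes $s$ and some $\sigma^j$ does not. Grouping the $C_j$ by their slots shows that $\langle X_s\rangle$ is an expression of the form \eqref{eq:rigid}. Hence $\langle X_s\rangle\le\delta$.

Each $R_s$ has at most $N$ elements, and each slot lies in $R_s$ for at most $N$ values of $s$. So we can greedily choose $r\ge(b-1)/N^2\ge b/(2N^2)$ indices $s\in M(\sigma)\setminus1$ whose sets $R_s$ are pairwise disjoint. The projector $X_\sigma$ is at most the product of the corresponding $X_s$, and the expectation of that product factorizes. Thus $\langle X_\sigma\rangle\le\delta^r\le m^{-6Nb}$.
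\end{proof}

Our first application shows that the normalization of $\Psi^\cP$ is the right one, and that a single slot of a block hardly notices the symmetrization.

\begin{lem}\label{lem:slot}
Let $\cP$ be a partition of $[N]$ and $R\in\cP$. Let $\Psi^{\cP}_{R,1}$ be the marginal of $\Psi^\cP$ on the first slot of the parties in $R$. Then
\[
\big\|\Psi^{\cP}_{R,1}-\phi_R\big\|_1\le m^{-2},\qquad\text{and in particular}\qquad\big|\|\Psi^\cP\|^2-1\big|\le m^{-2}.
\]
\end{lem}

\begin{proof}
Let $U$ be a unitary on the first slot of $R$. It commutes with $Q_{\cP\setminus R}$, so \eqref{eq:omit} gives
\[
\bra{\Psi^\cP}U\ket{\Psi^\cP}=\sum_\sigma\langle U\sigma\rangle,
\]
where $\sigma$ runs over the shuffles of the partition $\cP$ of $[N]$ with $C_0=R$. The trivial shuffle contributes $\tr U\phi_R$. The vector $U^\dagger\phi^{\otimes m}$ is fixed by $T_{[N]}^{(s)}$ for all $s\ne1$. So the Cauchy--Schwarz inequality gives $|\langle U\sigma\rangle|\le\langle X_\sigma\rangle^{1/2}$ for all other shuffles. By Lemma \ref{lem:test} and \eqref{eq:count}, their total contribution is at most
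\[
\sum_{b\ge2}m^{Nb}m^{-3Nb}\le2m^{-4N}\le m^{-2}
\]
in absolute value. Maximizing over $U$ gives the trace norm.
\end{proof}

Assumption \eqref{eq:standing} remains true when $m$ is decreased. Hence $\|\Psi^\cP\|^2\le2$ also for every smaller number of slots; for zero slots or one slot the norm is one.

The next lemma is the central step. It says that symmetrizing the parts of a rigid block separately, rather than jointly, is almost invisible from outside the block. This holds even though the other blocks have been postselected too.

\begin{lem}\label{lem:split}
Let $\cP$ be a partition of $[N]$, and let $\phi$ be $\delta$-rigid on $B\in\cP$. Let $\cP'$ arise from $\cP$ by replacing $B$ with a partition $C_0,\dots,C_p$ of $B$. Then the marginals on all slots of $B^c$ satisfy
\[
\big\|\Psi^{\cP'}_{B^c}-\Psi^{\cP}_{B^c}\big\|_1\le m^{-2}.
\]
\end{lem}

\begin{proof}
Write $\Psi=\Psi^\cP$ and $\Psi'=\Psi^{\cP'}$. Since $Q_{C_0}Q_{C_1}\cdots Q_{C_p}=Q_{C_1}\cdots Q_{C_p}Q_B$, we have
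$\Psi'=(m!)^{p/2}Q_{C_1}\cdots Q_{C_p}\Psi$. For a unitary $U$ on all slots of $B^c$ this gives
\[
\bra{\Psi'}U\ket{\Psi'}=\sum_\sigma\bra\Psi U\sigma\ket\Psi,
\]
where $\sigma$ runs over the shuffles of $C_0,\dots,C_p$. The trivial shuffle contributes $\bra\Psi U\ket\Psi$.

Let $|M(\sigma)|=b\ge2$. By \eqref{eq:omit}, the vector $U^\dagger\Psi$ arises from $\phi^{\otimes m}$ by an operator on $B^c$, so it is fixed by every $T_B^{(s)}$. Therefore
\begin{equation}\label{eq:cs}
|\bra\Psi U\sigma\ket\Psi|\le\|\Psi\|\,\bra\Psi X_\sigma\ket\Psi^{1/2}.
\end{equation}

It remains to bound the effect of the postselection on $X_\sigma$. Put $a=|\cP|-1$. Let $Q^\circ$ be defined like $Q_{\cP\setminus B}$, but averaging only over permutations of the $m-b$ slots outside $M(\sigma)$. Then $Q_{\cP\setminus B}\le Q^\circ$. Both projectors act on $B^c$, whereas $X_\sigma$ acts on $B$. Moreover, $X_\sigma$ and $Q^\circ$ act on disjoint sets of slots. Hence
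\[
\bra\Psi X_\sigma\ket\Psi=(m!)^a\langle X_\sigma Q_{\cP\setminus B}\rangle\le(m!)^a\langle X_\sigma\rangle\langle Q^\circ\rangle .
\]
The number $((m-b)!)^a\langle Q^\circ\rangle$ is the squared norm of $\Psi^\cP$ for $m-b$ slots, so it is at most $2$. With Lemma \ref{lem:test} we get
\[
\bra\Psi X_\sigma\ket\Psi\le2\Big(\frac{m!}{(m-b)!}\Big)^a m^{-6Nb}\le2m^{-5Nb}.
\]
By \eqref{eq:cs} and \eqref{eq:count}, the non-trivial shuffles contribute at most
\[
\sum_{b\ge2}m^{Nb}\cdot2m^{-5Nb/2}\le4m^{-3N}\le m^{-2}
\]
in absolute value. Maximizing over $U$ completes the proof.
\end{proof}

\section{The Entropies of the Symmetrized State}

Let $\Phi$ be the unit vector proportional to $Q_1Q_2\cdots Q_N\phi^{\otimes m}$. It is well defined by Lemma \ref{lem:slot}.

\begin{prop}\label{prop:finite}
Assume \eqref{eq:standing} with $m\ge3$. Let $d$ be the dimension of the space containing $\phi$, and put $\eta=4N(1+m^{-2}\log d)$. Let $\emptyset\ne I\subsetneq[N]$ have a partition $B_1,\dots,B_a$ such that $\phi$ is $\delta$-rigid on each $B_j$ and on $I^c$. Then
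\[
S(\phi_I)-a\log m-\eta\;\le\;\frac{S(\Phi_I)}m\;\le\;S(\phi_I)-\log m+\eta .
\]
\end{prop}

\begin{proof}
Put $R=I^c$ and $\cP=\{R,B_1,\dots,B_a\}$. Let $\omega=\Psi^\cP_R/\|\Psi^\cP\|^2$ be the normalized marginal on all slots of $R$.

\emph{Reduction to $\omega$.} Divide the blocks of $\cP$ into singletons, one block at a time. This takes at most $N$ steps and ends with a multiple of $\Phi$. The block being divided lies on one side of the cut $\{I,R\}$. By Lemmas \ref{lem:slot} and \ref{lem:split}, the normalized marginal on the other side changes by at most $3m^{-2}$ in trace norm. The two sides of a pure state have the same entropy, so \eqref{eq:fannes} gives
\begin{equation}\label{eq:red}
|S(\Phi_I)-S(\omega)|\le N(3m^{-1}\log d+1).
\end{equation}
The state $\omega$ is supported in the range of $Q_R$. Its marginals on the $m$ slots are therefore all equal to one state $\omega_1$. By Lemma \ref{lem:slot} and \eqref{eq:fannes},
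\begin{equation}\label{eq:one}
\|\omega_1-\phi_R\|_1\le2m^{-2},\qquad|S(\omega_1)-S(\phi_I)|\le2m^{-2}\log d+1.
\end{equation}

\emph{Lower bound.} By \eqref{eq:omit}, $\Psi^\cP$ arises from $(m!)^{a/2}\phi^{\otimes m}$ by a projector on $I$. As $\|\Psi^\cP\|^2\ge1/2$, we get $\omega\le2(m!)^a\phi_R^{\otimes m}$. Consequently
\begin{equation}\label{eq:lower}
1+a\log m!\ge D(\omega\|\phi_R^{\otimes m})=mS(\omega_1)-S(\omega)+mD(\omega_1\|\phi_R)\ge mS(\omega_1)-S(\omega).
\end{equation}

\emph{Upper bound.} Measuring the projector $Q_R$ gives
\[
mS(\omega_1)-S(\omega)=D(\omega\|\omega_1^{\otimes m})\ge-\log\tr\big[Q_R\,\omega_1^{\otimes m}\big].
\]
Rigidity on $[N]$, applied to the partition $\{I,R\}$, says that $\tr\phi_R^3=\bra\phi\phi_I\otimes\phi_R\ket\phi\le\delta$. Thus $\|\phi_R\|_\infty\le m^{-2}$. By \eqref{eq:one}, the number $\lambda=\|\omega_1\|_\infty$ is at most $3m^{-2}\le1/m$. A cycle of length $\ell$ in $\pi$ contributes the factor $\tr\omega_1^\ell\le\lambda^{\ell-1}$ to $\tr[\pi_R\,\omega_1^{\otimes m}]$. Writing $\operatorname{cyc}(\pi)$ for the number of cycles, we find
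\[
\tr\big[Q_R\,\omega_1^{\otimes m}\big]\le\frac1{m!}\sum_{\pi\in S_m}\lambda^{m-\operatorname{cyc}(\pi)}=\frac1{m!}\prod_{j=1}^{m-1}(1+j\lambda)\le\frac{2^m}{m!}.
\]
Therefore
\begin{equation}\label{eq:upper}
mS(\omega_1)-S(\omega)\ge\log m!-m.
\end{equation}
The claim follows from \eqref{eq:red}--\eqref{eq:upper} and $m\log(m/e)\le\log m!\le m\log m$.
\end{proof}

The two bounds differ when $a>1$. For entropy vectors, subadditivity closes the gap.

\begin{thm}\label{thm:step}
Let $v\in\Gb$ have $v_I>0$ for every cut. Then there is $\tau>0$ such that for each $t\in[0,\tau]$ there is a vector $w\in\Gb$ with
\begin{equation}\label{eq:step}
w_I=v_I-t\,c_v(I)
\end{equation}
for all $\emptyset\ne I\subsetneq[N]$ whose complement is connected for $v$.
\end{thm}

\begin{proof}
Let $\cR$ consist of all pairs $(B,P)$ where $B$ is connected for $v$ and $P$ is a partition of $B$ with at least two blocks. The set $[N]$ is connected, so $L=|\cR|\ge1$. By \eqref{eq:gap} we can choose $\mu>0$ with $\sum_{C\in P}v_C-v_B>\mu$ for all these pairs. Set
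\[
\tau=\frac{\mu}{12N^3L}.
\]
The case $t=0$ is trivial, so let $0<t\le\tau$.

Let $\epsilon>0$ and choose a unit vector $\psi$ with $\|s(\psi)-v\|_\infty\le\epsilon$. For small $\epsilon$, Lemma \ref{lem:prep} applies to $\psi$, $\cR$ and $\mu$. It yields vectors $\phi^{(k)}$ that are $\delta$-rigid on every connected set, with $\delta=2^{-k\mu}$. Put $m=\lfloor2^{kLt}\rfloor$. Then \eqref{eq:standing} holds, and we obtain symmetrized states $\Phi^{(k)}$.

Since $\log d=O(k)$, the error $\eta$ in Proposition \ref{prop:finite} stays bounded as $k\to\infty$. For the same reason the vectors $s(\Phi^{(k)})/(mkL)$ are bounded. They lie in the closed cone $\Gb$, so they have a limit point $w^\epsilon\in\Gb$. If $I^c$ is connected, we apply Proposition \ref{prop:finite} to the components of $I$ and get
\begin{equation}\label{eq:sandwich}
v_I-t\,c_v(I)-\epsilon\le w^\epsilon_I\le v_I-t+\epsilon .
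\end{equation}
The upper bound is unchanged when $I$ and $I^c$ are exchanged. So it also holds for every connected $I\ne[N]$, and in particular for singletons. By subadditivity, $w^\epsilon$ stays bounded as $\epsilon\to0$. Let $w\in\Gb$ be a limit point.

Suppose that $I^c$ is connected, and let $B_1,\dots,B_a$ be the components of $I$. Then \eqref{eq:sandwich} and subadditivity give
\[
v_I-ta\le w_I\le\sum_{j=1}^aw_{B_j}\le\sum_{j=1}^a(v_{B_j}-t)=v_I-ta .\qedhere
\]
\end{proof}

\begin{rem}
If every cut has a connected side, the theorem determines $w$ completely:
\[
w_I=v_I-t\max\{c_v(I),c_v(I^c)\}.
\]
A correction that counts components is familiar from topological entanglement entropy \cite{KP,LWen}. Here it is imposed on a given entropy vector, without any underlying geometry.
\end{rem}

\chapter{The Entropy Cone and its Dual}\label{ch:geo}

\section{Subtracting the GHZ State}

Denote the smallest mutual information between two of the $N$ parties by
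\[
\theta(v)=\min_{1\le i<j\le N}\Delta_{ij}(v).
\]

\begin{thm}[Balancing Law]\label{thm:main}
Let $n\ge2$, $v\in\Gb$ and $t\in\R$. Then $v-tg\in\Gb$ if and only if $t\le\theta(v)$.
\end{thm}

\begin{proof}
By \eqref{eq:g} we have $\theta(v-tg)=\theta(v)-t$, so the condition is necessary.

The set of $t\in[0,\theta(v)]$ with $v-tg\in\Gb$ is closed and contains $0$. Let $t_1$ be its maximum, put $u=v-t_1g$, and suppose that $t_1<\theta(v)$. Then $\Delta_{ij}(u)>0$ for all $i\ne j$. By \eqref{eq:mono}, every nonempty set is connected for $u$. Theorem \ref{thm:step} now gives $u-tg\in\Gb$ for all small $t>0$, contradicting the choice of $t_1$.

Hence $v-\theta(v)g\in\Gb$. For smaller $t$, add a positive multiple of $g$.
\end{proof}

\begin{rem}
The theorem does not say that GHZ states can be split off a given state by local operations. Three Bell pairs arranged in a triangle have the entropy vector $2g$, but cannot be converted into two GHZ states \cite{BPRST}. What the theorem produces is a different sequence of states with the required entropies.
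\end{rem}

Let $F_{ij}=\{v\in\Gb:\Delta_{ij}(v)=0\}$. The group $S_N$ permutes these faces transitively, so the following corollary shows that any one of them determines $\Gb$.

\begin{cor}\label{cor:rays}
We have
\[
\Gb=\bigcup_{1\le i<j\le N}\big(F_{ij}\oplus\R_{\ge0}\,g\big).
\]
Every extremal ray of $\Gb$ other than $\R_{\ge0}g$ is contained in some $F_{ij}$.
\end{cor}

\begin{proof}
Write $v=(v-\theta(v)g)+\theta(v)g$. By Theorem \ref{thm:main}, the first summand lies in some $F_{ij}$. The sums are direct because $\Delta_{ij}(g)\ne0$. If $v$ lies on an extremal ray and $\theta(v)>0$, then $g$ lies on the same ray.
\end{proof}

\section{Facets}

Majenz showed that the inequalities $\Delta_{ij|K}\ge0$ with $|K|=1$ define facets of $\Gb$ \cite[Section 4.1]{Maj}, and asked whether all of Pippenger's inequalities are essential. Related facet computations for stabilizer states with $n\le5$ can be found in \cite{BCHS}. The following argument is independent of Chapter \ref{ch:sym}.

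\begin{thm}\label{thm:facets}
For $n\ge2$, every functional $\Delta_{ij|K}$ defines a facet of $\Gb$, and is therefore essential.
\end{thm}

\begin{proof}
For $x\in\R^N$ with positive entries put $x(I)=\sum_{l\in I}x_l$ and
\[
u^x_I=\min\{x(I),x(I^c)\}=\tfrac12\big(x([N])-|x(I)-x(I^c)|\big).
\]
We first recall why $u^x\in\Gb$. Take a Haar random pure state with local dimensions $\lceil2^{kx_l}\rceil$, and let $d_I$ be the dimension of the parties in $I$. The expectation of $\tr\psi_I^2$ is $(d_I+d_{I^c})/(d_Id_{I^c}+1)\le2/\min\{d_I,d_{I^c}\}$ \cite{Lub}. By Markov's inequality, some state satisfies $\tr\psi_I^2\le2^{N+1}/\min\{d_I,d_{I^c}\}$ for all cuts. As $-\log\tr\psi_I^2\le S(\psi_I)\le\log\min\{d_I,d_{I^c}\}$, its entropy vector is $ku^x+O(1)$.

Let $F$ be the face defined by $\Delta_{ij|K}$, and let $f$ be a linear functional that vanishes on $F$. Suppose that $K\ne\emptyset$, and let $O$ be the open set of positive $x$ with $x(K)>x(K^c)$. For $x\in O$ and $I\supset K$ we have $u^x_I=x(I^c)$, so $u^x\in F$. Thus $x\mapsto f(u^x)$ vanishes on $O$.

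If a cut $\{I,I^c\}$ splits $K$, the hyperplane $x(I)=x(I^c)$ meets $O$: put suitable large weights on one element of $K\cap I$ and one of $K\setminus I$. Different cuts give different hyperplanes, so some point of $O$ lies on this hyperplane and on no other. At that point $f(u^x)$ is differentiable only if $f_I=0$. The same argument applies to $K'=(K\cup\{i,j\})^c$. So $f$ involves only cuts that split neither $K$ nor $K'$.

If $K$ and $K'$ are both nonempty, there are seven such cuts. Choose $l\in K$ and $l'\in K'$. The five Bell pairs on $\{i,j,l,l'\}$ other than $g^{\{i,j\}}$ lie in $F$, and so does $g^{\{i,j,l,l'\}}$. These six vectors are determined by their values on the seven cuts. They are linearly independent, because $\Delta_{ij}$ is nonzero only on the last one, and each Bell pair is distinguished from the others by its own mutual information.

If one of the two sets is empty, there are three such cuts. For $l$ in the other set, $F$ contains the two independent vectors $g^{\{i,l\}}$ and $g^{\{j,l\}}$.

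In both cases the functionals vanishing on $F$ form a space of dimension one. Since $g^{\{i,j\}}\notin F$, the cone $\Gb$ has full dimension and $F$ is a facet.
\end{proof}

\section{Quantum Information Inequalities}

To state the dual of Theorem \ref{thm:main} in terms of states, we describe the facet $F_{ij}$ more concretely. We use a theorem of Groisman, Popescu and Winter \cite{GPW}. Let $\rho$ be a bipartite state with mutual information less than $r$. Then for large $k$ there are at most $2^{kr}$ unitaries on the $k$ copies of the first system such that applying a uniformly random one to $\rho^{\otimes k}$ gives a state within trace distance $o(1)$ of a product state.

\begin{lem}\label{lem:product}
Every $v\in F_{ij}$ is a limit of positive multiples of entropy vectors of pure states $\xi$ with $\xi_{\{i,j\}}=\xi_i\otimes\xi_j$.
\end{lem}

\begin{proof}
Let $\|s(\psi)-v\|_\infty\le\epsilon$, so that $\Delta_{ij}(s(\psi))\le3\epsilon$. Apply the quoted theorem with $r=4\epsilon$ to obtain unitaries $U_1,\dots,U_q$ on party $i$, and form
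\[
q^{-1/2}\sum_{y=1}^qU_y\psi^{\otimes k}\otimes\ket y .
\]
If party $i$ holds the register $y$, this state has the entropy vector $ks(\psi)$. Hand the register to a third party. This changes each entropy by at most $\log q\le4\epsilon k$, and the marginal on $\{i,j\}$ is now within $o(1)$ of a product state.

Give the third party a pure ancilla of the same dimension as the parties $i$ and $j$ together. By Uhlmann's theorem, the product state has a purification $\xi$ on the resulting space at distance $o(1)$ from our state. The logarithm of the total dimension is $O(k)$, so \eqref{eq:fannes} gives $\|s(\xi)/k-v\|_\infty\le5\epsilon+o(1)$.
\end{proof}

\begin{thm}\label{thm:dual}
Let $n\ge2$. For a linear functional $f$ the following are equivalent.
\begin{enumerate}
\item[(i)] $f\in\Gamma_n^*$.
\item[(ii)] $f=f_0+\sum_{i<j}a_{ij}\Delta_{ij}$, where $a_{ij}\ge0$, $f_0\in\Gamma_n^*$ and $f_0(g)=0$.
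\item[(iii)] $f(g)\ge0$, and $f(s(\xi))\ge0$ for every $N$-partite pure state $\xi$ in which some two parties are in a product state.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii). Assume (iii). By Lemma \ref{lem:product}, $f$ is nonnegative on every $F_{ij}$. For $v\in\Gb$, Theorem \ref{thm:main} and $f(g)\ge0$ therefore give
\[
0\le f\big(v-\theta(v)g\big)=\max_p\Big(f(v)-f(g)\sum_{i<j}p_{ij}\Delta_{ij}(v)\Big),
\]
where $p$ runs over the probability distributions on pairs of parties. The vectors in $\Gb$ with coordinate sum one form a compact convex set that generates the cone. By the minimax theorem, a single $p$ makes the bracket nonnegative for all $v\in\Gb$. Put $a_{ij}=f(g)p_{ij}$ and let $f_0$ be the bracket. Then $f_0(g)=0$ by \eqref{eq:g}.
\end{proof}

\begin{cor}\label{cor:essential}
Up to scaling, exactly $\binom{n+1}2$ essential quantum information inequalities have a nonzero coefficient sum, namely the inequalities $\Delta_{ij}\ge0$.
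\end{cor}

\begin{proof}
If $f$ is essential and $f(g)\ne0$, then some $a_{ij}$ in Theorem \ref{thm:dual} is positive, so $f$ is a multiple of $\Delta_{ij}$. Conversely, the $\Delta_{ij}$ are essential by Theorem \ref{thm:facets} and have coefficient sum one. Evaluating them on Bell pairs shows that no two are proportional.
\end{proof}

\section{Bell Pairs and Smaller GHZ States}

Call $u\in\Gb$ \emph{removable} if, for all $v\in\Gb$ and $t\ge0$, the condition $v-tu\in\Xi_n$ implies $v-tu\in\Gb$. By Theorem \ref{thm:main}, $g$ is removable. Removability of a Bell pair would be a weak form of Chan's theorem that the argument of \cite{Maj} does not exclude. We now show that it is equivalent to the completeness of Pippenger's list.

\begin{prop}\label{prop:small}
Let $2\le r\le\lceil N/2\rceil$. Then $z=\sum_{|T|=r}g^T$ is an interior point of $\Gb$. A vector $g^T$ with $|T|=r$ is removable if and only if $\Gb=\Xi_n$.
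\end{prop}

\begin{proof}
Let $f\in\Gamma_n^*$ with $f(z)=0$, so that $f(g^T)=0$ whenever $|T|=r$. We show that $f=0$.

Let $U\subset[N]$ with $|U|>r$, and let $z^U$ be the sum of the $g^T$ over the $r$-element subsets of $U$. This is the entropy vector of a pure state on $U$ in which any two parties have mutual information at least one. Theorem \ref{thm:main}, applied to the $|U|\ge3$ parties in $U$, gives $z^U-g^U\in\Gb$. Hence $0\le f(g^U)\le f(z^U)=0$.

So $f(g^U)=0$ whenever $|U|\ge r$. A cut fails to split a nonempty set $A^c$ exactly if one of its sides is contained in $A$. For $|A|\le N-r$ we thus get
\[
0=f(g)-f(g^{A^c})=\sum_{\emptyset\ne I\subset A}f_I .
\]
By induction, $f_A=0$ for $1\le|A|\le N-r$. As $N-r\ge\lfloor N/2\rfloor$, this covers all cuts. Hence $z$ is an interior point.

Suppose that one $g^T$ with $|T|=r$ is removable. By symmetry, all of them are. For $v\in\Xi_n$ we have $v+\lambda z\in\Gb$ when $\lambda$ is large. Subtract the vectors $\lambda g^T$ one after the other. All intermediate vectors lie in $\Xi_n$, and hence in $\Gb$. Thus $v\in\Gb$. The converse is trivial.
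\end{proof}

The case $r=2$ shows that no nonzero superbalanced inequality holds for all quantum states. The law for $\Gb$ is thus quite different from the holographic one in \cite{HHR}, although both have the same exceptions $\Delta_{ij}$.

\section{Dilworth Truncation}

When the mutual information between two of the first $n$ parties has reached zero, no further multiple of $g$ can be subtracted. Theorem \ref{thm:step} may nevertheless continue to apply. The path that it follows is known from matroid theory \cite{Dil}, where it is realized for subspace arrangements by intersecting with a generic hyperplane \cite{Lov}. For $t\ge0$, the \emph{Dilworth truncation} of $v$ is
\[
(D_tv)_I=\min_{P}\sum_{B\in P}(v_B-t),\qquad\emptyset\ne I\subset[n],
\]
where $P$ runs over the partitions of $I$.

\begin{cor}\label{cor:dilworth}
Let $v\in\Gb$ and $t\ge0$. Suppose that $\Delta_{iN}(D_rv)>0$ for all $i\in[n]$ and all $0\le r<t$. Then $D_tv\in\Gb$.
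\end{cor}

\begin{proof}
The path $r\mapsto D_rv$ is continuous, and $D_0v=v$ by subadditivity. Moreover $D_hD_r=D_{r+h}$ for $h,r\ge0$. Indeed, the left side minimizes over a partition and a refinement of it, and for a fixed refinement it is best to let the two coincide.

Let $r$ be the largest number in $[0,t]$ with $u=D_rv\in\Gb$, and suppose that $r<t$. By the hypothesis and \eqref{eq:mono}, every set containing $N$ is connected for $u$. By Theorem \ref{thm:step}, the vector with entries $u_I-h\,c_u(I)$ for $\emptyset\ne I\subset[n]$ lies in $\Gb$ for all small $h>0$. For small $h$, only additive partitions can attain the minimum defining $D_hu$. By Lemma \ref{lem:comp}, the largest number of blocks of an additive partition of $I$ is $c_u(I)$. So this vector is $D_hu=D_{r+h}v$, contradicting the choice of $r$.
\end{proof}

\chapter{Summary and Open Questions}\label{ch:sum}

We have shown the following for every $n\ge2$.
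\begin{itemize}
\item The closed quantum entropy cone obeys a balancing law. The GHZ vector can be subtracted from any of its points until two parties become uncorrelated.
\item Apart from $\binom{n+1}2$ instances of subadditivity and the Araki--Lieb inequality, every essential inequality depends only on differences of entropies.
\item All of Pippenger's inequalities define facets, and any one of the facets $F_{ij}$ determines the whole cone.
\end{itemize}

Besides the characterization of $\Gb$ itself, the following questions are left open.
\begin{itemize}
\item Theorem \ref{thm:step} gives no formula for a cut whose two sides are both disconnected. Is the entropy of the symmetrized state across such a cut determined by $v$?
\item Is $g^T$ removable when $\lceil N/2\rceil<|T|<N$?
\item Does $\Gb$ have linear symmetries other than permutations of the $N$ parties and rescaling when $n\ge4$? Corollary \ref{cor:essential} may help here, since it shows that the GHZ ray lies on all but $\binom N2$ facets.
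\end{itemize}

\end{document}
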